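\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TL}{\mathrm{TL}^2}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Consistency of Fractional Graph-Laplacian
Regularization with Finite Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional Laplacian learning extends finitely many labels to the $n$ vertices
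of a random geometric graph by minimizing the quadratic form of the $s$-th power
of the graph Laplacian. Weihs and Thorpe proved that the minimizers converge
uniformly to a continuum interpolant for a range of length-scales $\eps_n$, and
that they flatten to constants when $n\eps_n^{2s}\to\infty$. We give a short,
self-contained proof of their theorem. The minimizer is a constant plus a finite
combination of Green's functions, and these converge by an elementary bound on
the graph heat kernel. The proof needs no $\Gamma$-convergence, no spectral
convergence and no regularity theory on graphs. It also weakens the upper bound
on $\eps_n$ in the well-posed case to $n\eps_n^{2s}\to0$, where the exponent is
sharp.
\end{abstract}

\noindent\emph{Keywords and phrases.} fractional Laplacian, semi-supervised
learning, asymptotic consistency, heat kernel, Green's function.

\section{Introduction}

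A semi-supervised algorithm is given $n$ feature vectors $x_1,\dots,x_n$ and
labels $\ell_1,\dots,\ell_N$ for only the first $N$ of them. Its asymptotic
consistency concerns the limit $n\to\infty$ with $N$ fixed: does the output
converge, and does the limit still fit the labels?

Laplace learning \cite{ZGL} joins feature vectors at distance less than
$\eps_n$ and returns the interpolant of least graph Dirichlet energy. In
dimension $d\ge2$ this interpolant becomes a constant with spikes at the
labelled points \cite{NSZ}. Fractional Laplacian learning \cite{ZB,DSST}
penalizes spikes more strongly. With $\Delta_n$ the graph Laplacian, $\mu_n$ the
empirical measure and $s>0$, it returns
\[
u_n\in\operatorname*{argmin}\bigl\{\langle v,\Delta_n^sv\rangle_{\Lt(\mu_n)}
\;:\; v(x_i)=\ell_i\text{ for }i\le N\bigr\}.
\]

Weihs and Thorpe \cite[Theorem 3.2]{WT} identified two regimes. In the
\emph{ill-posed} case, $n\eps_n^{2s}\to\infty$, the limit points of $u_n$ are
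constants. In the \emph{well-posed} case, where $s$ is large,
$n\eps_n^{(s-1)/2}$ is bounded and $n\eps_n^{d+4}/\log n\to\infty$, the
functions $u_n$ converge uniformly to the solution of the continuum
interpolation problem.

We prove both statements, under weaker hypotheses, in Theorem~\ref{thm:main}.
The ill-posed case follows from bounds on two eigenvalues. For the well-posed
case we use the formula
\[
u_n=a_{n,0}+\sum_{j=1}^Na_{n,j}\,g_n(\cdot,x_j),
\qquad
g_n=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(p_{n,t}-1)\dd t,
\]
in which $p_{n,t}$ is the graph heat kernel and the coefficients solve a linear
system of size $N+1$. The task is then to pass to the limit in one integral. We
do so with a Poincar\'e inequality on cubes, used twice: once to bound the
integrand, and once to prove that it converges for each $t$. The bound has a term
for the event that the random walk has not yet left its starting vertex. This
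term has size $n$ for a time of order $\eps_n^2$, so it contributes
$n\eps_n^{2s}$ to the integral, which explains the threshold.

Section~\ref{sec:back} lists the textbook results that we use and discusses
earlier work. Section~\ref{sec:main} contains the setting, the assumptions and
the theorem, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

Throughout, $\Omega=\R^d/\mathbb Z^d$, the distance on $\Omega$ is written
$|x-y|$, and $\mu$ is a probability measure on $\Omega$ with a smooth positive
density $\rho$.

\subsection{The \texorpdfstring{$\TL$}{TL2} Space}

The space $\TL$ of \cite{GTS} consists of the pairs $(\nu,v)$ with $\nu$ a
probability measure on $\Omega$ and $v\in\Lt(\nu)$. Its metric is given by
\[
d_{\TL}\bigl((\nu,v),(\nu',v')\bigr)^2
=\inf_\pi\int |x-y|^2+|v(x)-v'(y)|^2\dd\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\nu$ and $\nu'$. We need it only to
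phrase the conclusions.

\begin{lemma}\label{lem:TL}
A criterion for convergence.
If $\mu_n\to\mu$ weakly, $u$ is continuous and $\|u_n-u\|_{\Lt(\mu_n)}\to0$,
then $(\mu_n,u_n)\to(\mu,u)$ in $\TL$.
\end{lemma}

\begin{proof}
Since $\Omega$ is compact, there are couplings $\pi_n$ of $\mu_n$ and $\mu$ with
$\int|x-y|^2\dd\pi_n\to0$ \cite[Theorem 6.9]{Villani}. By uniform continuity,
$\int|u(x)-u(y)|^2\dd\pi_n\to0$. Now use the triangle inequality in
$\Lt(\pi_n)$.
\end{proof}

\subsection{Three Classical Facts}

\paragraph{The continuum heat kernel.}
The operator $\Delta_\rho v=-\rho^{-1}\operatorname{div}(\rho^2\nabla v)$ has
eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and smooth eigenfunctions
$\psi_1=1,\psi_2,\dots$. These form an orthonormal basis of $\Lt(\mu)$, and
their span is dense in $\mathrm C(\Omega)$. For each $t>0$ the series
\[
p_t(x,y)=\sum_{k\ge1}e^{-t\lambda_k}\psi_k(x)\psi_k(y)
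\]
converges absolutely and uniformly, so $p_t$ is continuous. All this holds for
the Laplacian of any compact connected weighted manifold; see
\cite[Chapters 7 and 10]{Grig}.

\paragraph{Bernstein's inequality.}
If $Y_1,\dots,Y_m$ are iid with $|Y_j|\le L$ and $\mathbb EY_j^2\le V$, then for
$\delta>0$ \cite[Chapter 2]{BLM}
\begin{equation}\label{eq:bern}
\mathbb P\Bigl(\Bigl|\frac1m\sum_{j=1}^mY_j-\mathbb EY_1\Bigr|\ge\delta\Bigr)
\le2\exp\Bigl(-\frac{m\delta^2}{2V+2L\delta}\Bigr).
\end{equation}

\paragraph{The spectral gap of a grid.}
If $\phi:\{1,\dots,M\}^d\to\R$ has arithmetic mean $\bar\phi$, then
\begin{equation}\label{eq:grid}
\sum_i|\phi(i)-\bar\phi|^2\le M^2\sum_{|i-j|=1}|\phi(i)-\phi(j)|^2 .
\end{equation}
Indeed, the Laplacian eigenvalues of the grid are the sums of $d$ numbers of the
form $4\sin^2(\pi k/(2M))$ with $0\le k<M$, and each of these with $k\neq0$ is
at least $4/M^2$.

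\subsection{Related Works}

Slep\v cev and Thorpe \cite{ST} showed, for the $p$-Laplacian, that pointwise
constraints survive in the limit only under an upper bound on $\eps_n$. For
powers of the Laplacian, Dunlop, Slep\v cev, Stuart and Thorpe \cite{DSST}
proved $\Gamma$-convergence of the unconstrained energies and ill-posedness of a
related model. Our argument in the ill-posed case uses the same spikes as
\cite{DSST,WT}.

The well-posed case is due to \cite{WT}, and a multiscale version appears in
\cite{WBT}. The proof in \cite{WT} imports transport and eigenvalue rates from
\cite{GGHS}, Lipschitz and $\mathrm L^\infty$ estimates on graphs from
\cite{CGL}, and the $\Gamma$-convergence theorem of \cite{DSST}. From these it
derives a discrete Morrey inequality, uniform compactness, energy bounds for
recovery sequences and two constrained $\Gamma$-limits. We use none of these
results, and we know of no other proof of the theorem.

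The individual techniques below are known. The formula for the minimizer is the
classical one for splines \cite{Wahba}, and Zhou and Belkin \cite{ZB} already
related this learning problem to reproducing kernels and Green's functions.
Pointwise consistency of $\Delta_n$ is proved as in \cite[Theorem 5]{Calder}.
Poincar\'e inequalities on geometric graphs can be found in \cite{GB,GLV,MvG}.
Our heat kernel bound follows Nash's method \cite{Nash}, with local averages used
as by Diaconis and Saloff-Coste \cite{DSC}. Passing from weak to pointwise
convergence of heat kernels is the usual scheme for local limit theorems
\cite{CH}. Heat kernels of random geometric graphs are bounded in \cite{RR},
compared with their limits in \cite{DWW}, and applied to Poisson learning in
\cite{BCMHY}. Our contribution is to show that simple forms of these tools,
proved here in full, suffice for the theorem of \cite{WT} and give the sharp
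exponent.

\section{Main Results}\label{sec:main}

\subsection{Notation and Setting}

\subsubsection{Graph Setting}

Let $\Omega_n=\{x_1,\dots,x_n\}$ and $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We
write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and
norm of $\Lt(\mu_n)$. For a weight function $\eta$, put
$\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$ and
$\sigma_\eta=\frac1d\int_{\R^d}\eta(|z|)|z|^2\dd z$. The graph Laplacian,
normalized as in \cite{WT}, is
\[
\Delta_nv(x)=\frac{2}{\sigma_\eta\eps_n^2}
\int\eta_{\eps_n}(|x-y|)\bigl(v(x)-v(y)\bigr)\dd\mu_n(y),\qquad x\in\Omega_n .
\]
It has eigenvalues $0=\lambda_{n,1}\le\dots\le\lambda_{n,n}$ and eigenvectors
$\psi_{n,1}=1,\psi_{n,2},\dots,\psi_{n,n}$, orthonormal in $\Lt(\mu_n)$.

\subsubsection{Variational Problems}

The discrete and continuum energies are
\[
\cE_n^{(s)}(v)=\sum_{k=2}^n\lambda_{n,k}^s\langle v,\psi_{n,k}\rangle_n^2,
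\qquad
\cE_\infty^{(s)}(v)=\sum_{k\ge2}\lambda_k^s\langle v,\psi_k\rangle_{\Lt(\mu)}^2 ,
\]
and $\cH^s=\{v\in\Lt(\mu):\cE^{(s)}_\infty(v)<\infty\}$. In particular,
\begin{equation}\label{eq:dirichlet}
\cE_n^{(1)}(v)=\frac1{\sigma_\eta\eps_n^2}
\iint\eta_{\eps_n}(|x-y|)\,|v(x)-v(y)|^2\dd\mu_n(x)\dd\mu_n(y).
\end{equation}
Define three functionals on $\TL$ by
\begin{align*}
\cF_n(\nu,v)&=\cE_n^{(s)}(v)
&&\text{if $\nu=\mu_n$ and $v(x_i)=\ell_i$ for $i\le N$},\\
\cF(\nu,v)&=\cE_\infty^{(s)}(v)
&&\text{if $\nu=\mu$, $v\in\cH^s$ and $v(x_i)=\ell_i$ for $i\le N$},\\
\cG(\nu,v)&=\cE_\infty^{(s)}(v)
&&\text{if $\nu=\mu$ and $v\in\cH^s$},
\end{align*}
and by $+\infty$ in all other cases. Point values in $\cF$ refer to the
continuous representative of $v$, which Lemma~\ref{lem:rep} provides. The
minimizers of $\cG$ are the pairs $(\mu,v)$ with $v$ constant.

\subsection{Assumptions}

We make the following assumptions on the space, the measure, the data, the
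weight function and the length-scale.
\begin{itemize}
\item[\textbf{S.1}] $\Omega=\R^d/\mathbb Z^d$.
\item[\textbf{M.1}] The probability measure $\mu$ has a positive density
$\rho\in\mathrm C^\infty(\Omega)$.
\item[\textbf{D.1}] The points $x_1,x_2,\dots$ are iid with law $\mu$. The number
$N\ge1$ and the labels $\ell_1,\dots,\ell_N\in\R$ are fixed.
\item[\textbf{W.1}] $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, with
$\eta(1/2)>0$ and $\eta(1)=0$.
\item[\textbf{L.1}] $0<\eps_n\to0$ and $n\eps_n^d/\log n\to\infty$.
\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
The well-posed and ill-posed regimes.
Assume \textup{S.1, M.1, D.1, W.1} and \textup{L.1}. Let $s>0$ and, for $n>N$,
let $(\mu_n,u_n)$ minimize $\cF_n$. The following hold almost surely.
\begin{enumerate}
\item If $n\eps_n^{2s}\to0$ and $n\eps_n^{d+2}/\log n\to\infty$, then
\begin{enumerate}
\item $\cF$ has a unique minimizer $(\mu,u)$, and $u$ is continuous;
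\item $\max_{i\le n}|u_n(x_i)-u(x_i)|\to0$;
\item $(\mu_n,u_n)\to(\mu,u)$ in $\TL$.
\end{enumerate}
\item If $n\eps_n^{2s}\to\infty$ and $\sup_n\|u_n\|_n<\infty$, then a subsequence
of $(\mu_n,u_n)$ converges in $\TL$ to a minimizer of $\cG$.
\end{enumerate}
\end{theorem}

\begin{remark}
Comparison with the theorem of Weihs and Thorpe.
Theorem~\ref{thm:main} contains \cite[Theorem 3.2 and Corollary 3.4]{WT}. The
hypotheses there imply our five assumptions, and the ill-posed case is otherwise
the same. In the well-posed case, \cite{WT} assumes that
$n\eps_n^{d+4}/\log n\to\infty$, which implies our lower bound, and that
$n\eps_n^{(s-1)/2}$ is bounded, which gives
\[
n\eps_n^{2s}=n\eps_n^{(s-1)/2}\cdot\eps_n^{(3s+1)/2}\to0 .
\]
The further conditions of \cite{WT} on $s$ and on the $\mathrm L^\infty$ norms
of the $\psi_{n,k}$ are not needed.
\end{remark}

\begin{remark}
The bounds on $\eps_n$.
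The two cases meet at $\eps_n\asymp n^{-1/(2s)}$, the scale predicted in
\cite[Remark 3.6]{WT}. Our well-posed range is non-empty for $s>d/2+1$, whereas
that of \cite{WT} requires $s>2d+9$. We do not treat the borderline
$n\eps_n^{2s}\asymp1$, nor the conjecture in \cite{WT} that the connectivity
lower bound suffices for well-posedness. The condition
$n\eps_n^{d+2}/\log n\to\infty$ enters only through the second part of
Lemma~\ref{lem:sample}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The five assumptions are in force throughout, and we write $\eps=\eps_n$. The
constants $C,c>0$ may change from line to line and, unless stated otherwise,
depend only on $d,\rho,\eta$ and $s$. Section~\ref{sec:prelim} serves both cases
of the theorem. Sections~\ref{sec:heat} and~\ref{sec:green} serve the well-posed
case.

\subsection{Background Results}\label{sec:prelim}

For dyadic $r\in\{1,\frac12,\frac14,\dots\}$, let $\cQ_r$ be the standard
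partition of $\Omega$ into half-open cubes of side $r$. Let $h$ be the largest
dyadic number with $h\le\eps/(4\sqrt d)$, and call the cubes of $\cQ_h$
\emph{cells}. Write $B\sim B'$ if the cells $B$ and $B'$ are equal or share a
face. In that case $|x-y|\le\eps/2$ for all $x\in B$ and $y\in B'$.

\begin{lemma}\label{lem:sample}
Properties of the sample.
Almost surely, the $x_i$ are distinct, $\mu_n\to\mu$ weakly, and:
\begin{enumerate}
\item for large $n$, all dyadic $r\ge h$ and all $Q\in\cQ_r$,
\begin{equation}\label{eq:volume}
cr^d\le\mu_n(Q)\le Cr^d;
\end{equation}
\item if $n\eps^{d+2}/\log n\to\infty$, then for every fixed $k$,
\begin{equation}\label{eq:pointwise}
\max_{x\in\Omega_n}|\Delta_n\psi_k(x)-\lambda_k\psi_k(x)|\to0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The points are distinct because $\mu$ has no atoms, and weak convergence follows
from the law of large numbers.

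For a cell $B$, \eqref{eq:bern} shows that $|\mu_n(B)-\mu(B)|\ge\mu(B)/2$ has
probability at most $2e^{-cn\eps^d}$. For large $n$ there are at most $n$ cells.
By L.1 and the Borel--Cantelli lemma, \eqref{eq:volume} eventually holds for all
cells, and hence for all larger dyadic cubes.

For the second part, let $\psi=\psi_k$ and allow constants to depend on $k$.
Given $x_i=x$, the quantity $\frac n{n-1}\Delta_n\psi(x_i)$ is the mean of the
$n-1$ iid variables
\[
Y_j=\frac2{\sigma_\eta\eps^2}\,\eta_\eps(|x-x_j|)\bigl(\psi(x)-\psi(x_j)\bigr),
\qquad j\ne i .
\]
These vanish unless $|x-x_j|<\eps$, so $|Y_j|\le C\eps^{-d-1}$ and
$\mathbb EY_j^2\le C\eps^{-d-2}$. Since $\int\eta(|z|)z\dd z=0$ and
$\int\eta(|z|)zz^\top\dd z=\sigma_\eta I$, Taylor's formula gives, uniformly
in $x$,
\begin{align*}
\mathbb EY_j&=\frac2{\sigma_\eta\eps^2}\int_{\R^d}\eta(|z|)
\bigl(\psi(x)-\psi(x+\eps z)\bigr)\rho(x+\eps z)\dd z\\
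&=-\bigl(2\nabla\rho\cdot\nabla\psi+\rho\operatorname{tr}\nabla^2\psi\bigr)(x)
+O(\eps)=\lambda_k\psi(x)+O(\eps).
\end{align*}
By \eqref{eq:bern} and a union bound, the probability that for some $i\le n$ the
mean deviates from its expectation by $\delta\in(0,1)$ or more is at most
$2ne^{-c\delta^2n\eps^{d+2}}$. This is summable in $n$. Apply the
Borel--Cantelli lemma for each $k$ and each rational $\delta$.
\end{proof}

We fix a sample with these properties and take $n$ large. The rest of the
argument is deterministic. For dyadic $r\ge h$, let $A_rv$ be equal, on each
$Q\in\cQ_r$, to the $\mu_n$-average of $v$ over $Q$. The map $A_r$ is an
orthogonal projection in $\Lt(\mu_n)$.

\begin{proposition}\label{prop:poincare}
Poincar\'e inequality on cubes.
For dyadic $r\ge h$ and $v:\Omega_n\to\R$,
\begin{equation}\label{eq:poincare}
\|v-A_rv\|_n^2\le Cr^2\,\cE_n^{(1)}(v).
\end{equation}
Moreover,
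\begin{equation}\label{eq:spectrum}
c\le\lambda_{n,2}\le\lambda_{n,n}\le C\eps^{-2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $v_B$ be the $\mu_n$-average of $v$ over the cell $B$, and let $D_{BB'}$ be
the $\mu_n\otimes\mu_n$-average of $|v(x)-v(y)|^2$ over $B\times B'$. If
$B\sim B'$, then $\eta_\eps(|x-y|)\ge\eta(1/2)\eps^{-d}$ on $B\times B'$. As $h$
is comparable to $\eps$, \eqref{eq:dirichlet} and \eqref{eq:volume} give
\begin{equation}\label{eq:cells}
h^d\sum_{B\sim B'}D_{BB'}\le Ch^2\,\cE_n^{(1)}(v).
\end{equation}
By Jensen's inequality, $\int_B|v-v_B|^2\dd\mu_n\le\mu_n(B)D_{BB}$ and
$|v_B-v_{B'}|^2\le D_{BB'}$. The cells of a cube $Q\in\cQ_r$ form a grid with
$M=r/h$. Let $m_Q$ be the arithmetic mean of the $v_B$ over this grid. Then
\eqref{eq:volume} and \eqref{eq:grid} yield
\[
\int_Q|v-m_Q|^2\dd\mu_n
=\sum_{B\subset Q}\Bigl(\int_B|v-v_B|^2\dd\mu_n+\mu_n(B)|v_B-m_Q|^2\Bigr)
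\le C\frac{r^2}{h^2}\,h^d\sum_{\substack{B\sim B'\\B,B'\subset Q}}D_{BB'} .
\]
Replacing $m_Q$ by $A_rv$ does not increase the left side. Summing over $Q$ and
using \eqref{eq:cells} proves \eqref{eq:poincare}.

The case $r=1$ says that $\lambda_{n,2}\ge c$. A ball of radius $\eps$ meets at
most $C$ cells, so $\int\eta_\eps(|x-y|)\dd\mu_n(y)\le C$ for all $x$. Inserting
$|v(x)-v(y)|^2\le2v(x)^2+2v(y)^2$ in \eqref{eq:dirichlet} now gives
$\cE^{(1)}_n(v)\le C\eps^{-2}\|v\|_n^2$, which bounds $\lambda_{n,n}$.
\end{proof}

\subsection{Heat Kernels}\label{sec:heat}

In this section and the next we assume the hypotheses of the well-posed case.
Since $n\eps^{2s}\to0$ and $n\eps^d\to\infty$, we have $s>d/2$.

The kernel of $e^{-t\Delta_n}$ with respect to $\mu_n$ is
\[
p_{n,t}(x,y)=\sum_{k=1}^ne^{-t\lambda_{n,k}}\psi_{n,k}(x)\psi_{n,k}(y).
\]
The matrix $-\Delta_n$ has non-negative off-diagonal entries and zero row sums,
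so $e^{-t\Delta_n}$ is a stochastic matrix. Thus $e^{-t\Delta_n}$ does not
increase the maximum norm, and each $p_{n,t}(x,\cdot)$ is a probability density
with respect to $\mu_n$. Set $b_n(t)=n(1+t/\eps^2)^{-s-1}$, and note that
\begin{equation}\label{eq:bn}
b_n(t)\le n\eps^{2s}t^{-s},\qquad
\int_0^\infty t^{s-1}b_n(t)\dd t=\frac{n\eps^{2s}}s .
\end{equation}

\begin{proposition}\label{prop:nash}
Heat kernel bound.
For all $t>0$ and $x,y\in\Omega_n$,
\begin{equation}\label{eq:nash}
|p_{n,t}(x,y)-1|\le Ce^{-ct}t^{-d/2}+Cb_n(t).
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality in the sum over $k\ge2$, we may assume that
$y=x$. Put
\[
f(t)=p_{n,t}(x,x)-1=\sum_{k=2}^ne^{-t\lambda_{n,k}}\psi_{n,k}(x)^2,
\]
so that $f(0)=n-1$. The probability density $v=p_{n,t/2}(x,\cdot)$ satisfies
$\|v\|_n^2=f(t)+1$ and $\cE_n^{(1)}(v)=-f'(t)$. For dyadic $r\ge h$, the function
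$A_rv$ is a probability density bounded by $Cr^{-d}$, by \eqref{eq:volume}.
Hence $\|A_rv\|_n^2\le Cr^{-d}$. From $\|v\|_n^2=\|v-A_rv\|_n^2+\|A_rv\|_n^2$ and
\eqref{eq:poincare} we obtain
\begin{equation}\label{eq:ode}
f(t)\le C_0\bigl(-r^2f'(t)+r^{-d}\bigr).
\end{equation}
After enlarging $C_0$, this holds for all real $r\ge\eps$. For $r\le1$, round $r$
down to a dyadic number. For $r>1$, use $f\le-f'/\lambda_{n,2}$ and
\eqref{eq:spectrum}.

Now choose $r^2=R(t):=\eps^2+t/((s+1)C_0)$. Then \eqref{eq:ode} becomes
\[
(R^{s+1}f)'=R^s\bigl(f/C_0+Rf'\bigr)\le R^{s-d/2}.
\]
Integrating from $0$ to $t$ and dividing by $R(t)^{s+1}$, we find
\[
f(t)\le n\bigl(\eps^2/R(t)\bigr)^{s+1}+CR(t)^{-d/2}\le Cb_n(t)+Ct^{-d/2}.
\]
Apply this at time $t/2$ and use $f(t)\le e^{-\lambda_{n,2}t/2}f(t/2)$ to get
\eqref{eq:nash}.
\end{proof}

\begin{proposition}\label{prop:heat}
Convergence of heat kernels.
For every $t>0$,
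\[
e_n(t):=\max_{x,y\in\Omega_n}|p_{n,t}(x,y)-p_t(x,y)|\to0 .
\]
\end{proposition}

\begin{proof}
We prove the claim at time $2t$. As $\Omega$ is compact and $p_{2t}$ is
continuous, it suffices to show that $p_{n,2t}(y_n,z_n)\to p_{2t}(y,z)$ along any
subsequence on which points $y_n,z_n\in\Omega_n$ converge to $y,z$. Put
\[
v_n=p_{n,t}(y_n,\cdot),\qquad w_n=p_{n,t}(z_n,\cdot),\qquad
v=p_t(y,\cdot),\qquad w=p_t(z,\cdot).
\]
By the semigroup property, we must show that
$\langle v_n,w_n\rangle_n\to\int vw\dd\mu$.

We first identify the weak limits. On $\Omega_n$ we have Duhamel's formula
\[
e^{-t\Delta_n}\psi_k-e^{-t\lambda_k}\psi_k
=\int_0^te^{-(t-\tau)\lambda_k}e^{-\tau\Delta_n}(\lambda_k-\Delta_n)\psi_k\dd\tau .
\]
The right side is at most $t\max_{\Omega_n}|(\lambda_k-\Delta_n)\psi_k|$ in
absolute value, which tends to $0$ by \eqref{eq:pointwise}. Therefore
\[
\int\psi_kv_n\dd\mu_n=(e^{-t\Delta_n}\psi_k)(y_n)
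\to e^{-t\lambda_k}\psi_k(y)=\int\psi_kv\dd\mu .
\]
The span of the $\psi_k$ is dense in $\mathrm C(\Omega)$, so the probability
measures $v_n\mu_n$ converge weakly to $v\mu$. Likewise $w_n\mu_n\to w\mu$.
Boundaries of cubes are $\mu$-null, so for each fixed dyadic $r$,
\[
\langle A_rv_n,A_rw_n\rangle_n
=\sum_{Q\in\cQ_r}\frac{\int_Qv_n\dd\mu_n\int_Qw_n\dd\mu_n}{\mu_n(Q)}
\to\sum_{Q\in\cQ_r}\frac{\int_Qv\dd\mu\int_Qw\dd\mu}{\mu(Q)}=:S_r .
\]

Next we remove the averaging. By $\lambda e^{-t\lambda}\le1/t$, \eqref{eq:nash}
and \eqref{eq:bn},
\[
\cE_n^{(1)}(v_n)=\sum_k\lambda_{n,k}e^{-2t\lambda_{n,k}}\psi_{n,k}(y_n)^2
\le t^{-1}p_{n,t}(y_n,y_n)\le C_t,
\]
where $C_t$ does not depend on $n$. The same holds for $w_n$. So
\eqref{eq:poincare} gives
\[
|\langle v_n,w_n\rangle_n-\langle A_rv_n,A_rw_n\rangle_n|
=|\langle v_n-A_rv_n,w_n-A_rw_n\rangle_n|\le CC_tr^2 .
\]
Thus $\limsup_n|\langle v_n,w_n\rangle_n-S_r|\le CC_tr^2$. Finally,
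$S_r\to\int vw\dd\mu$ as $r\to0$, because $v$ and $w$ are continuous.
\end{proof}

\subsection{Green's Functions}\label{sec:green}

The Green's functions of $\Delta_n^s$ and $\Delta_\rho^s$ are
\[
g_n(x,y)=\sum_{k=2}^n\lambda_{n,k}^{-s}\psi_{n,k}(x)\psi_{n,k}(y),\qquad
g(x,y)=\sum_{k\ge2}\lambda_k^{-s}\psi_k(x)\psi_k(y).
\]

\begin{corollary}\label{cor:green}
Convergence of Green's functions.
The series for $g$ converges absolutely, $g$ is continuous, and
$\max_{x,y\in\Omega_n}|g_n(x,y)-g(x,y)|\to0$.
\end{corollary}

\begin{proof}
Let $H(t)=Ce^{-ct}t^{-d/2}$ be the first term on the right of \eqref{eq:nash}.
Since $s>d/2$, the function $t^{s-1}H(t)$ is integrable on $(0,\infty)$. Letting
$n\to\infty$ in \eqref{eq:nash} gives $|p_t-1|\le H(t)$ at all pairs of sample
points. The sample is dense, so this holds on $\Omega\times\Omega$. From
$\Gamma(s)\lambda^{-s}=\int_0^\infty t^{s-1}e^{-t\lambda}\dd t$ we get
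\[
\Gamma(s)\,g(x,y)=\int_0^\infty t^{s-1}\bigl(p_t(x,y)-1\bigr)\dd t,
\]
and the same formula for $g_n$. Here the sum and integral are interchanged by
monotone convergence when $x=y$; the Cauchy--Schwarz inequality then gives
absolute convergence, and so the formula, for all $x,y$. By dominated
convergence, $g$ is continuous. Finally $e_n\le2H+Cb_n$, so by \eqref{eq:bn}
\[
\Gamma(s)\max_{\Omega_n\times\Omega_n}|g_n-g|
\le\int_0^\infty t^{s-1}\min\{e_n(t),2H(t)\}\dd t+Cn\eps^{2s}.
\]
This tends to $0$ by Proposition~\ref{prop:heat} and dominated convergence.
\end{proof}

\begin{lemma}\label{lem:rep}
Formula for the minimizers.
Every element of $\cH^s$ has a continuous representative. The linear system
\begin{equation}\label{eq:system}
a_0+\sum_{j=1}^Na_j\,g(x_i,x_j)=\ell_i\quad(i\le N),\qquad\sum_{j=1}^Na_j=0
\end{equation}
has an invertible matrix, and its solution gives the unique minimizer $(\mu,u)$
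of $\cF$ through
\begin{equation}\label{eq:rep}
u=a_0+\sum_{j=1}^Na_j\,g(\cdot,x_j).
\end{equation}
The same holds for $\cF_n$, with $g_n$ and $\mu_n$ in place of $g$ and $\mu$.
\end{lemma}

\begin{proof}
Write $\cE=\cE_\infty^{(s)}$, and let $\cE(\cdot,\cdot)$ be its bilinear form. By
Dini's theorem, the series $g(x,x)=\sum_{k\ge2}\lambda_k^{-s}\psi_k(x)^2$
converges uniformly. By the Cauchy--Schwarz inequality, so does the
eigenfunction expansion of any $v\in\cH^s$, which proves the first claim. The
function $g(\cdot,y)$ has energy $g(y,y)<\infty$, and
\[
\cE(v,g(\cdot,y))=\sum_{k\ge2}\langle v,\psi_k\rangle_{\Lt(\mu)}\psi_k(y)
=v(y)-\int v\dd\mu .
\]
Hence any $u$ of the form \eqref{eq:rep} with $\sum_{j=1}^Na_j=0$ satisfies
\begin{equation}\label{eq:reproduce}
\cE(v,u)=\sum_{j=1}^Na_jv(x_j)\qquad\text{for all }v\in\cH^s .
\end{equation}

Suppose that $a$ solves \eqref{eq:system} with all $\ell_i=0$. Taking $v=u$ in
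\eqref{eq:reproduce} gives $\cE(u)=0$, so $u$ is constant and
$\sum_ja_jv(x_j)=0$ for all $v\in\cH^s$. The $x_j$ are distinct and $\cH^s$ is
dense in $\mathrm C(\Omega)$, so $a_1=\dots=a_N=0$, and then $a_0=0$. The matrix
is therefore invertible.

Now let $a$ solve \eqref{eq:system} for the given labels, and let $v\in\cH^s$
satisfy the constraints. By \eqref{eq:reproduce}, $\cE(v-u,u)=0$, so
$\cE(v)=\cE(u)+\cE(v-u)$. The last term vanishes only if $v-u$ is constant, and
then $v=u$ because $v(x_1)=u(x_1)$. On the graph, $\lambda_{n,2}>0$ by
\eqref{eq:spectrum}, and the same argument applies with finite sums.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Well-Posed Case.}
Lemma~\ref{lem:rep} gives (a). By Corollary~\ref{cor:green}, the
$(N+1)\times(N+1)$ matrix of the discrete system \eqref{eq:system} converges to
that of the continuum system, which is invertible. The discrete solution
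$(a_{n,j})_{j=0}^N$ therefore converges to $(a_j)_{j=0}^N$. By
Corollary~\ref{cor:green} again,
\[
u_n-u=a_{n,0}-a_0+\sum_{j=1}^N\bigl(a_{n,j}\,g_n(\cdot,x_j)-a_j\,g(\cdot,x_j)\bigr)
\]
tends to $0$ uniformly on $\Omega_n$. This is (b), and Lemma~\ref{lem:TL}
gives~(c).

\paragraph{Ill-Posed Case.}
Let $\bar u_n=\int u_n\dd\mu_n$. Let $v$ be equal to $\ell_i$ at $x_i$ for
$i\le N$, and to $0$ on the rest of $\Omega_n$. By minimality,
\[
\lambda_{n,2}^s\|u_n-\bar u_n\|_n^2\le\cE_n^{(s)}(u_n)\le\cE_n^{(s)}(v)
\le\frac{\lambda_{n,n}^s}n\sum_{i=1}^N\ell_i^2 .
\]
So \eqref{eq:spectrum} gives
$\|u_n-\bar u_n\|_n^2\le C(n\eps^{2s})^{-1}\sum_i\ell_i^2\to0$. Since
$|\bar u_n|\le\|u_n\|_n$ is bounded, a subsequence of $\bar u_n$ converges to a
constant $u$. By Lemma~\ref{lem:TL}, $(\mu_n,u_n)\to(\mu,u)$ in $\TL$ along this
subsequence, and $(\mu,u)$ minimizes $\cG$. \qed

\begin{thebibliography}{99}\small

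\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BCMHY} L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou and A.~Yuan.
Convergence rates for Poisson learning to a Poisson equation with measure data.
arXiv:2407.06783, 2024.

\bibitem{Calder} J.~Calder. The game theoretic $p$-Laplacian and semi-supervised
learning with few labels. \emph{Nonlinearity} 32, 2019.

\bibitem{CGL} J.~Calder, N.~Garc\'ia Trillos and M.~Lewicka. Lipschitz regularity
of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.} 54, 2022.

\bibitem{CH} D.~A. Croydon and B.~M. Hambly. Local limit theorems for sequences
of simple random walks on graphs. \emph{Potential Anal.} 29, 2008.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Nash inequalities for finite
Markov chains. \emph{J. Theoret. Probab.} 9, 1996.

\bibitem{DSST} M.~M. Dunlop, D.~Slep\v cev, A.~M. Stuart and M.~Thorpe. Large
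data and zero noise limits of graph-based semi-supervised learning algorithms.
\emph{Appl. Comput. Harmon. Anal.} 49, 2020.

\bibitem{DWW} D.~B. Dunson, H.-T. Wu and N.~Wu. Spectral convergence of graph
Laplacian and heat kernel reconstruction in $L^\infty$ from random samples.
\emph{Appl. Comput. Harmon. Anal.} 55, 2021.

\bibitem{GGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein and D.~Slep\v cev. Error
estimates for spectral convergence of the graph Laplacian on random geometric
graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20,
2020.

\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for
the estimation of eigenpairs of weighted Laplace--Beltrami operators on
manifolds. arXiv:2506.00171, 2025.

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total
variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220, 2016.

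\bibitem{GB} F.~G\"obel and G.~Blanchard. Volume doubling condition and a local
Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192,
2019.

\bibitem{Grig} A.~Grigor'yan. \emph{Heat Kernel and Analysis on Manifolds}.
AMS/International Press, 2009.

\bibitem{MvG} S.~Mercer and Y.~van Gennip. Uniform Sobolev inequalities on
geometric graphs. arXiv:2607.16948, 2026.

\bibitem{NSZ} B.~Nadler, N.~Srebro and X.~Zhou. Semi-supervised learning with the
graph Laplacian: the limit of infinite unlabelled data. \emph{NIPS}, 2009.

\bibitem{Nash} J.~Nash. Continuity of solutions of parabolic and elliptic
equations. \emph{Amer. J. Math.} 80, 1958.

\bibitem{RR} P.~Rosa and J.~Rousseau. Nonparametric regression on random
geometric graphs sampled from submanifolds. arXiv:2405.20909, 2024.

\bibitem{ST} D.~Slep\v cev and M.~Thorpe. Analysis of $p$-Laplacian
regularization in semisupervised learning. \emph{SIAM J. Math. Anal.} 51, 2019.

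\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer,
2009.

\bibitem{Wahba} G.~Wahba. \emph{Spline Models for Observational Data}. SIAM,
1990.

\bibitem{WBT} A.~Weihs, A.~L. Bertozzi and M.~Thorpe. Analysis of semi-supervised
learning on hypergraphs. arXiv:2510.25354, 2025.

\bibitem{WT} A.~Weihs and M.~Thorpe. Consistency of fractional graph-Laplacian
regularization in semi-supervised learning with finite labels.
\emph{SIAM J. Math. Anal.} 56(4):4253--4295, 2024. Statement numbers refer to
arXiv:2303.07818, version of July 2023.

\bibitem{ZB} X.~Zhou and M.~Belkin. Semi-supervised learning by higher order
regularization. \emph{AISTATS}, PMLR 15:892--900, 2011.

\bibitem{ZGL} X.~Zhu, Z.~Ghahramani and J.~Lafferty. Semi-supervised learning
using Gaussian fields and harmonic functions. \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
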